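\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\wb}{\bar\omega}
\newcommand{\boff}{\beta^{\mathrm{off}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spread}{spread}

\title{Buffer Centering for bittide Synchronization\\ with Infeasible Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study buffer centering in bittide networks when no choice of clock phases puts every buffer at its target offset. The reframing theorem of Lall, Ca\c{s}caval, Izzard and Spalink excludes this case. Let $R$ be the least maximum buffer error that any choice of phases attains at the frequency of the fastest oscillator, and suppose every link lies on a directed cycle of length at most $g$. For strongly connected networks with constant oscillator frequencies, we give a controller which, after a polynomial boot time, keeps every buffer within $g(R+5\eta+10\delta)$ of its offset. Here $\eta$ bounds the measurement error and $\delta>0$ is a chosen accuracy. Each node uses its own buffer readings and prior bounds on the system parameters. Unknown latencies, staggered boot times and sampling on local clocks are allowed, so the result applies to the frame-accurate model. The factor $g$ is optimal among deterministic controllers without node identifiers, for which some networks force an error of $gR+(g-1)\eta$. By comparison, the original reframing controller can leave an error exponential in the number of nodes when $g=3$ and $R\le1$.
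\end{abstract}

\section{Introduction}

A bittide network gives its processors a common logical time although each has its own oscillator. On every local tick, a node sends one frame along each outgoing link and takes one frame from the elastic buffer of each incoming link. The node steers its oscillator by watching these buffers. Once applications are running, no buffer may overflow or run empty, so the boot process should leave each occupancy near a target, called its offset.

Lall, Ca\c{s}caval, Izzard and Spalink~\cite{reframe} proposed \emph{reframing} for this purpose. Every node runs a proportional controller until a common time $T_1$, and then adds its current correction to the control law as a constant. They prove that, as $T_1\to\infty$ and $t\to\infty$, the frequencies agree and every buffer reaches its offset. Their model has no latency, sampling or quantization, and they assume that the offsets are \emph{feasible}, meaning that all of them are attained at one instant.

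Feasibility is a fragile hypothesis. The number of frames on a directed cycle is conserved, so the offsets must satisfy one exact equation for each cycle. These equations generally fail if the offsets are prescribed in advance, recorded at different times, or rounded to whole frames. They are also disturbed by a change in frequency, which alters the number of frames in flight. One could repair them by inserting or discarding frames, but that changes the logical latencies. As in~\cite{reframe}, we keep the logical latencies fixed and control only the frequencies. We will see that an inconsistency of one frame on each of two links can make the original controller displace a buffer by exponentially many frames.

In this paper we prove a centering theorem for arbitrary offsets. The network is strongly connected, its oscillators have constant uncontrolled frequencies, and the nodes know upper bounds on its parameters. We compare against the least error $R$ that a central planner could achieve at the same operating frequency. If every link lies on a directed cycle with at most $g$ edges, our controller achieves $gR$, plus terms for measurement error and a chosen accuracy. For bidirectional networks of any size, $g=2$. No deterministic controller without node identifiers can guarantee a smaller factor.

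The result also improves on reframing when the offsets are feasible. With zero latency and exact readings, it centers the buffers to any given accuracy in polynomial time, without a simultaneous reset. At a fixed gain, the original controller can need $T_1$ exponential in the number of nodes.

\section{Prior work}

The bittide mechanism originates in~\cite{spalink}. Its frame-accurate description, the abstract frame model, is given in~\cite{bms}, and a hardware implementation in~\cite{hw}. Proportional-integral control is analyzed in~\cite{res} for a linear model on bidirectional graphs.

Two later papers are closest to our subject. Lall and Spalink~\cite{occ} find the steady state of proportional control in a fluid model with latencies, leaving quantization and sampling for future work. In~\cite{rot} they center the buffers by \emph{frame rotation}, in which nodes adjust their phases one after another along a spanning tree. That theorem assumes feasible offsets, zero latency, exact measurements, a tree and schedule fixed in advance, and exact convergence of a preliminary proportional phase.

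A related problem is gradient clock synchronization, where nodes switch between a fast and a slow rate to limit the skew between neighbors~\cite{llw}. Lenzen~\cite{lenzen} combines this with syntonized oscillators, and bounds the skew through the least level at which a weighted graph has no negative cycle. His results allow drifting oscillators, which ours do not. They concern undirected graphs with antisymmetric offsets, where an upper bound on one direction of a link is a lower bound on the other. Here a link need not have a reverse, and opposite offsets need not be related. Obtaining bounds on both sides is then the main difficulty.

We borrow several ideas. Two-rate control and its analysis by potentials are standard in the work just cited, and following the fastest clock goes back to Lamport~\cite{lamport}. The connection between cycle means and optimal clock offsets is classical~\cite{karp,hmm}. Our rising thresholds are a form of the discounted approximation of mean payoff; see, for example, \cite{zp}. The lower bound uses a symmetry argument of the kind introduced by Angluin~\cite{angluin}. Moving a measured correction into the controller offset is the reframing idea of~\cite{reframe}. Our contribution is to show that the average of two locally reachable, one-sided optima has the best possible worst-case ratio, and that it can be found and held in the sampled model.

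\section{Notation and preliminaries}

The network is a strongly connected directed graph with $n\ge2$ nodes, $m$ edges and no self-loops. The incidence matrix $B\in\R^{n\times m}$ satisfies $(B^\tp v)_e=v_j-v_i$ for an edge $e=j\to i$. The matrix $D\in\R^{n\times m}$ sums over incoming edges, so that $(Db)_i=\sum_{e=j\to i}b_e$. Inequalities involving vectors hold entrywise, and $\spread(v)=\max_iv_i-\min_iv_i$.

Let $g_e\ge2$ be the number of edges in a shortest directed cycle through $e$. Given $a\in\R^m$, let $\gamma^+$ and $\gamma^-$ be the largest and smallest mean of $a$ over a directed cycle, and define
\begin{equation}\label{eq:R}
  R=\min_{v\in\R^n}\|a+B^\tp v\|_\infty,
  \qquad w=\tfrac12(\gamma^+-\gamma^-).
\end{equation}
Adding $B^\tp v$ to $a$ changes no cycle sum. Hence $-R\le\gamma^-\le\gamma^+\le R$ and $0\le w\le R$.

We will use the standard fact that there is a vector $v$ with
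\begin{equation}\label{eq:potential}
  a+B^\tp v\le\gamma^+,\qquad 0\le v\le 2(n-1)\|a\|_\infty.
\end{equation}
To obtain it, give edge $e$ the weight $a_e-\gamma^+$, and let $v_i$ be the largest weight of a possibly empty walk ending at $i$. No cycle has positive weight, so the maximum is attained by a path.

\section{The bittide control system}

We use the dynamics and sampling of~\cite{bms}, on a directed graph and with a separate boot time for each node. Quantization is treated as a bounded measurement error.

\subsection{Model}\label{sec:model}

The phase $\theta_i$ of node $i$ and the occupancy $\beta_e$ of the buffer on $e=j\to i$ satisfy
\begin{equation}\label{eq:model}
  \dot\theta_i(t)=\omega_i(t)=\wu_i+c_i(t),\qquad
  \beta_e(t)=\theta_j(t-l_e)-\theta_i(t)+\lambda_e.
\end{equation}
The uncontrolled frequencies $\wu_i$, the latencies $l_e\ge0$ and the numbers $\lambda_e$ are unknown constants. We choose the unit of time so that $\wu_i\in[1-\Delta,1]$, and assume that the tolerance satisfies $0<\Delta\le1/8$. Initial phases are absorbed into $\lambda$, so $\theta(0)=0$. The offsets $\boff\in\R^m$ are arbitrary, and $b=\beta-\boff$ is the relative occupancy.

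Node $i$ takes its first sample at a boot time $s_i\ge0$, and another each time $\theta_i$ has advanced by $p\ge1$. A sample at time $t$ provides, for each edge $e$ into $i$, a reading $y_e$ with
\[
  |y_e-b_e(t)|\le\eta.
\]
The errors are otherwise arbitrary. From its readings so far, the node computes a real-valued correction. This takes effect $d$ local ticks after the sample, where $0\le d\le p$, and remains in force for $p$ ticks. At all times before the first correction takes effect, $c_i=0$. Nodes exchange no messages and cannot observe $t$.

In the abstract frame model, both phases in the formula for $\beta_e$ are rounded down. This changes $\beta_e$ by less than one, so that model is covered by $\eta=1$.

Let $\wb=\max_i\wu_i$ and $\phi_i(t)=\theta_i(t)-\wb t$. Then
\begin{equation}\label{eq:b}
  b_e(t)=a_e+\phi_j(t-l_e)-\phi_i(t),\qquad
  a_e=\lambda_e-\boff_e-\wb l_e.
\end{equation}
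From now on $R$, $w$ and $\gamma^\pm$ refer to this vector $a$. When the latencies vanish, offsets that are feasible in the sense of~\cite{reframe} have $R=0$. The next lemma shows that $R$ limits every controller that runs at frequency $\wb$, centralized or not.

\begin{lemma}\label{lem:benchmark}
If $\theta_i(t)/t\to\wb$ for all $i$, then $\limsup_{t\to\infty}\|b(t)\|_\infty\ge R$.
\end{lemma}
\begin{proof}
Let $v(T)$ be the average of $\theta$ over $[0,T]$. The average of $\theta_j(t)-\theta_j(t-l_e)$ over this interval is $T^{-1}\bigl(\int_{T-l_e}^T\theta_j-\int_{-l_e}^0\theta_j\bigr)$, which tends to $\wb l_e$. So the average of $b$ is $a+B^\tp v(T)+o(1)$, whose norm is at least $R-o(1)$.
\end{proof}

The nodes know $p$, $\Delta$, $\eta$ and a number $K$ such that
\begin{equation}\label{eq:K}
  K\ge\max\Bigl\{n,\ p,\ \eta,\ \max_el_e,\ \max_is_i,\ \|a\|_\infty\Bigr\}.
\end{equation}
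Since $|a_e-b_e(0)|\le\Delta l_e$, the last entry is essentially the initial buffer error. Knowing $K$ plays the role that knowing a large enough $T_1$ plays in~\cite{reframe}. The nodes do not know the graph, $R$ or $g_e$.

\section{Approach}

We require that all nodes have the same mean frequency, and that after boot $\|b\|_\infty$ stays as close to $R$ as local information permits. As in~\cite{reframe}, the buffers are represented by counters during boot, so their excursions in that period are not constrained.

The obstacle is that a node sees only its incoming buffers. If one is too full and another too empty, it cannot improve both. Proportional control balances their sum, which allows large errors of opposite signs to cancel.

\paragraph{Two-sided reframing.}
A one-sided objective has no such conflict, because a node lowers all of its incoming buffers by advancing its phase. In this way the network can approach a state with $b\le\gamma^+$. By retarding phases it can likewise approach a state with $b\ge\gamma^-$. Our controller visits both states, and each node records its readings in each. The average of the two states is attainable, since the vectors $a+B^\tp v$ form an affine space. The nodes adopt it as their new target. Conservation of frames on a shortest cycle then bounds each buffer on both sides, as shown in Lemma~\ref{lem:average}.

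Before these two sweeps, repeated reframing makes the free-running frequencies nearly equal (Lemma~\ref{lem:freq}). Sample counts then keep the nodes in step (Lemma~\ref{lem:timing}). The values $\gamma^\pm$ are unknown, so during a sweep each node raises its own threshold in proportion to the distance it has moved. Lemma~\ref{lem:sweep} shows that no threshold rises much beyond the correct value. Theorem~\ref{thm:main} combines these facts, and Theorem~\ref{thm:lower} gives the matching lower bound.

\section{Main results}

We begin with the reason for averaging.

\begin{lemma}\label{lem:average}
Let $b^+$ and $b^-$ lie in $a+\operatorname{range}(B^\tp)$, with $b^+\le\gamma^++\zeta$ and $b^-\ge\gamma^--\zeta$. Then for every edge $e$,
\[
  \tfrac12|b_e^++b_e^-|\le R+(g_e-1)w+\tfrac12g_e\zeta.
\]
\end{lemma}
\begin{proof}
Take a cycle of length $g_e$ through $e$. The sum of $b^-$ on it is at most $g_e\gamma^+$, so
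\[
  b_e^-\le g_e\gamma^+-(g_e-1)(\gamma^--\zeta).
\]
Adding $b_e^+\le\gamma^++\zeta$ and halving gives
$\frac12(b_e^++b_e^-)\le\gamma^++(g_e-1)w+\frac12g_e\zeta$, and $\gamma^+\le R$. The lower bound follows by changing signs and exchanging $b^+$ and $b^-$.
\end{proof}

In every stage of our controller, each node switches between two frequencies. The next lemma collects what we need about such systems. Throughout, $\sigma=3K$. This number will bound the age of the sample behind the correction in force.

\begin{lemma}\label{lem:relay}
Let $t_0<t_1\le\infty$, $\mu>0$ and $0\le\rho\le\mu/2$. Let $\psi_1,\dots,\psi_n$ be continuous and piecewise linear on $I=[t_0-4K,t_1)$, with
\[
  \mu u_i-\rho\le\dot\psi_i\le\mu u_i,\qquad u_i(t)\in\{0,1\}.
\]
For $e=j\to i$ put $z_e(t)=\psi_j(t-l_e)-\psi_i(t)$. Call $e$ \emph{guarded at level $Z$} if, for $t\in[t_0,t_1)$, we have $u_i(t)=1$ whenever $z_e>Z$ throughout $[t-\sigma,t]$.
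\begin{enumerate}[(a)]
\item Suppose $\psi\le E$ on $[t_0-4K,t_0]$. Suppose also that whenever $u_i(t)=1$ and $\psi_i(t)>E$, there are an edge $e$ into $i$ and a time $t'\in[t-\sigma,t]$ with $z_e(t')\ge2\mu\sigma$. Then $\psi\le E$ on $I$.
\item Suppose $\psi\ge-E$ on $[t_0-4K,t_0]$, every edge is guarded at level $Z\ge0$, and some $\psi_r$ is nondecreasing. Then $\psi\ge-E-(n-1)(Z+\rho\sigma)$ on $I$.
\item Suppose $e=j\to i$ is guarded at level $Z\in\R$, and $\psi_i$ stays in an interval of length $G$. Let $\Theta=2(G+\mu\sigma)/\mu$. Then $z_e(t)\le Z+\mu\sigma+\rho\Theta$ for $t_0+\Theta<t<t_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the claim fails, then for some $\zeta>0$ there is a first time $\hat t$ at which some $\psi_i$ equals $E+\zeta$. For $t$ just before $\hat t$, the function $\psi_i$ is increasing and exceeds $E$, so $u_i(t)=1$. With $e=j\to i$ and $t'$ as in the hypothesis,
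\[
  \psi_i(t)\le\psi_i(t')+\mu\sigma\le\psi_j(t'-l_e)-\mu\sigma\le E+\zeta-\mu\sigma.
\]
Letting $t\uparrow\hat t$ gives a contradiction.

(b) We have $\psi_r\ge-E$ on $I$. Suppose $\psi_j\ge A$ on $I$, where $A\le-E$, and let $e=j\to i$. If $\psi_i(t)<A-Z$, let $t'\ge t_0$ be the last earlier time at which $\psi_i=A-Z$. Then $z_e>Z$ on $(t',t]$, so $\psi_i$ is nondecreasing on the part of this interval after $t'+\sigma$. Hence $\psi_i(t)\ge A-Z-\rho\sigma$. The claim follows by induction along paths from $r$.

(c) Suppose $z_e(t)>Z$, and let $t'\ge t_0$ be least such that $z_e>Z$ on $(t',t]$. Then $u_i=1$ on $(t'+\sigma,t]$, and so
\begin{equation}\label{eq:catchup}
  \psi_i(t)-\psi_i(t')\ge(\mu-\rho)(t-t')-\mu\sigma.
\end{equation}
The left side is at most $G$, so $t-t'\le\Theta$. Therefore $t'>t_0$ and $z_e(t')=Z$. Subtracting~\eqref{eq:catchup} from $\psi_j(t-l_e)-\psi_j(t'-l_e)\le\mu(t-t')$ gives the result.
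\end{proof}

We now specify the controller. Fix an accuracy $\delta\in(0,1]$ and set, in this order,
\begin{equation}\label{eq:params}
\begin{gathered}
  C=30K^2,\qquad M=\frac{6KC}{\delta},\qquad \nu=\frac{\delta}{500M},\qquad
  L=\Bigl\lceil\frac{6M}{\nu p}\Bigr\rceil,\qquad P=Lp,\\
  \eps=\frac{\delta}{9P},\qquad
  L_0=\Bigl\lceil\frac{42K^2}{\eps p}\Bigr\rceil,\qquad
  J=\lceil\log_4(1/\eps)\rceil.
\end{gathered}
\end{equation}
Here $C$ will bound the spread of the phases at the start of a sweep, $M$ the distance moved in a sweep, and $\eps$ the residual frequency error. The timing error will be bounded by $W=100M$. Since $K\ge2$, we have
\begin{equation}\label{eq:sizes}
\begin{gathered}
  M\ge360K^2,\qquad 6M\le\nu P\le7M,\qquad W\le P/8,\\
  \nu W=\delta/5,\qquad \nu K\le\delta/100,\qquad \eps\le\nu.
\end{gathered}
\end{equation}

\begin{defn}\label{def:controller}
The \emph{two-sided reframing controller} runs four stages at each node $i$, timed by that node's own sample count. At each sample the node either \emph{fires}, in which case $u=1$, or does not, in which case $u=0$. Maxima are over the edges into $i$. Initially $q_i=0$.
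\begin{enumerate}[1.]
\item \emph{Frequency reframing} lasts for $J+1$ blocks of $L_0$ samples. The node fires if $\max_ey_e>4K$, and sets $c_i=q_i+2\Delta u$. After each of the first $J$ blocks it adds
\[
  \max\bigl\{0,\ \tfrac32\Delta f-\tfrac13\eps\bigr\}
\]
to $q_i$, where $f$ is the fraction of samples in that block at which it fired.
\item The \emph{upward sweep} lasts for three blocks of $L$ samples, with $c_i=q_i+\nu u$. The node does not fire in the first block. In the other two it fires if $\max_ey_e>h$, where
\[
  h=-K+\frac{\delta}{C}\,\nu pF
\]
and $F$ counts its earlier firings in this stage. The readings from the first sample of the third block are stored as $y_e^+$.
\item The \emph{downward sweep} is the same, with $F$ restarted from zero, the test $\max_e(-y_e)>h$, and $c_i=q_i-\nu u$. The stored readings are called $y_e^-$.
\item \emph{Holding} lasts forever. The node sets $c_i=q_i+\nu u$, and fires if
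\[
  \max_e\bigl(y_e-\tfrac12(y_e^++y_e^-)\bigr)>2\eta+3\delta.
\]
\end{enumerate}
\end{defn}

Apart from the parameters, a node stores $q_i$, two counters, and two readings per incoming link. We write $u_i(t)$ and $q_i(t)$ for the values used by the correction in force at time $t$, both being zero before the first correction. Define the frequency deficit
\[
  \xi_i(t)=\wb-\wu_i-q_i(t).
\]
Since $q_i\ge0$, every frequency is at least $7/8-\nu\ge3/4$. A correction expires at most $2K$ ticks after its sample, so the correction in force at time $t$ comes from a sample in $[t-\sigma,t]$. Every node has a correction in force by time $4K$.

Let $t_*$ be the first time at which any node takes a sample of stage~2. We first show that the frequencies have been reframed by then.

\begin{lemma}\label{lem:freq}
We have $|\phi_i|\le7K^2$ on $[0,t_*]$. From time $t_*$ on, each $\xi_i$ is constant and lies in $[0,\eps]$, and $\xi_r=0$ for any node $r$ with $\wu_r=\wb$.
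\end{lemma}
\begin{proof}
Suppose that all deficits are nonnegative on $[0,t_1)$, where $t_1\le t_*$. As $q$ is nondecreasing, we have $0\le\xi_i\le\Delta$ and $\xi_r=0$ there. Also $\dot\phi_i=2\Delta u_i-\xi_i$, so $|\dot\phi_i|\le1/4$, and $|\phi_i|\le K$ up to time $\min\{4K,t_1\}$.

If $t_1>4K$, apply Lemma~\ref{lem:relay} with $\psi=\phi$, $t_0=4K$, $\mu=2\Delta$, $\rho=\Delta$ and $E=K$. Here $z_e=b_e-a_e$, which differs from the reading by at most $2K$. So firing implies $z_e>2K\ge2\mu\sigma$ on some incoming edge at the sample time, and every edge is guarded at level $6K$. Parts (a) and (b) give
\begin{equation}\label{eq:phibound}
  |\phi_i|\le K+7K(n-1)\le7K^2\qquad\text{on }[0,t_1].
\end{equation}

Now consider an update of $q_i$ that takes effect at time $t_1$. Let $\xi$ be the deficit before it, and put $x=\wb-\xi$. The corrections of the preceding block were in force for $L_0p$ ticks, of which a fraction $f$ ran at frequency $x+\mu$ and the rest at $x$. Over that period $\phi_i$ changed by
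\[
  L_0p\Bigl(\frac{f(\mu-\xi)}{x+\mu}-\frac{(1-f)\xi}{x}\Bigr)
  =\frac{L_0p}{x}\,(\kappa f\mu-\xi),
  \qquad\kappa=\frac{\wb}{x+\mu}\in\bigl[\tfrac79,1\bigr].
\]
By~\eqref{eq:phibound} and $x\le1$, we get $|\kappa f\mu-\xi|\le14K^2/(L_0p)\le\eps/3$. The increment $\max\{0,\frac34f\mu-\frac13\eps\}$ is therefore at most $\xi$, so the new deficit $\xi'$ is nonnegative. Since $f\mu\ge\xi-\eps/3$, we also have
\begin{equation}\label{eq:contract}
  \xi'\le\tfrac14\xi+\tfrac7{12}\eps.
\end{equation}
Induction over the finitely many updates, in order of time, proves~\eqref{eq:phibound} with $t_1=t_*$.

The tick counts $\theta_i(t_*)-\theta_i(s_i)$ of any two nodes thus differ by at most $14K^2+K$. So at time $t_*$ every node is within
\begin{equation}\label{eq:ticks}
  14K^2+K+d\le15K^2<L_0p
\end{equation}
ticks of the end of its last correction of stage~1. All $J$ of its updates have therefore taken effect. Iterating~\eqref{eq:contract} gives $\xi_i\le4^{-J}\Delta+\frac79\eps\le\eps$.
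\end{proof}

Next we show that the nodes change stage at nearly the same times. Number the blocks of the two sweeps $0,\dots,5$, regard the holding stage as block~$6$, and let
\[
  \tau_k=\bigl((J+1)L_0p+kP\bigr)/\wb,\qquad k=0,\dots,6.
\]

\begin{lemma}\label{lem:timing}
Each node takes the first sample of block $k$, and starts to apply its correction, at times within $75M$ of $\tau_k$. Moreover $[\tau_0+W-4K,\tau_6+W]\subset[t_*+20K^2,t_*+9P]$. At time $t_*+20K^2$ every node is applying a correction of block $0$, and $|\phi_i|\le12K^2$.
\end{lemma}
\begin{proof}
Frequencies are at least $3/4$, so by~\eqref{eq:ticks} all corrections of stage~1 have ended by $t_*+20K^2$. We always have $|\dot\phi_i|\le1/4$, so $|\phi_i|\le12K^2$ up to that time, and no node has yet finished block~$0$. Afterwards $|\dot\phi_i|\le\nu+\eps$. Hence on $[t_*,t_*+9P]$,
\[
  |\phi_i|\le12K^2+9(\nu+\eps)P\le64M.
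\]
Every node starts to apply its first correction of block $6$ by $t_*+20K^2+8P$, which is in this interval. At either of the two times $t$ associated with block $k$, the number $\theta_i(t)-\theta_i(s_i)-\wb\tau_k$ is $0$ or $d$. Since $\theta_i(t)=\wb t+\phi_i(t)$ and $0\le\theta_i(s_i)\le K$,
\[
  |t-\tau_k|\le\tfrac87(64M+2K)\le75M.
\]
In particular $|t_*-\tau_0|\le75M$. The inclusion now follows from $\tau_6-\tau_0\le\frac{48}7P$ and~\eqref{eq:sizes}.
\end{proof}

The residual drift during the sweeps is small enough to be treated as measurement error. Remove it by defining
\[
  \chi_i(t)=\phi_i(t)+\xi_i\cdot(t-t_*),\qquad
  \hat b_e(t)=a_e+\chi_j(t-l_e)-\chi_i(t).
\]
Then $\dot\chi_i=\nu u_i$ in the upward sweep and $\dot\chi_i=-\nu u_i$ in the downward sweep. On $[t_*,t_*+9P]$ we have $0\le\chi_i-\phi_i\le\delta$. Consequently
\begin{equation}\label{eq:hatb}
  |y_e-\hat b_e(t)|\le\eta+\delta
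\end{equation}
for every sample taken at a time $t\in[\tau_0+W-\sigma,\tau_6+W]$. The following lemma is the central step. It shows that the sweeps find the two one-sided optima.

\begin{lemma}\label{lem:sweep}
Let $b^+=a+B^\tp\chi(\tau_2)$ and $b^-=a+B^\tp\chi(\tau_5)$. Then
\[
  b^+\le\gamma^++2\eta+6\delta,\qquad
  b^-\ge\gamma^--2\eta-6\delta,\qquad
  \|y^\pm-b^\pm\|_\infty\le\eta+2\delta.
\]
Also $\spread(\chi(t))\le7K^2$ at the times $t=\tau_2$, $\tau_5$ and $\tau_6+W$.
\end{lemma}
\begin{proof}
Consider the upward sweep, and let $t_0=\tau_0+W$ and $t_1=\tau_3-W$. By Lemma~\ref{lem:timing}, all corrections in force on $[t_0-4K,t_1)$ belong to this sweep. The same lemma shows that $\chi$ is constant on $[t_*+20K^2,t_0]$, with spread at most $25K^2$. Take $v$ from~\eqref{eq:potential}, and let $\psi=\chi-v$, shifted by a common constant so that $0\le\psi(t_0)\le C$. Then $\dot\psi_i=\nu u_i$, and
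\begin{equation}\label{eq:zsweep}
  z_e=\hat b_e-(a+B^\tp v)_e\ge\hat b_e-\gamma^+.
\end{equation}

\emph{The thresholds stay small.}
One firing increases $\psi_i$ by $\nu p/(\wb-\xi_i+\nu)\le1$. So the threshold behind any correction in blocks $1$ and $2$ is
\[
  h=-K+\alpha_iX,\qquad\alpha_i=\frac{\delta}{C}(\wb-\xi_i+\nu),
\]
where $X$ is the increase in $\psi_i$ between $t_0$ and the moment that correction takes effect. With $\alpha=\min_i\alpha_i$, we have
\begin{equation}\label{eq:alpha}
  \frac{3\delta}{4C}\le\alpha\le\alpha_i\le\frac{9\delta}{8C},\qquad
  \alpha_i\le(1+2\eps)\alpha.
\end{equation}
Put $H=K+\gamma^++\eta+2\delta$ and $E=C+1+H/\alpha$. Then $0<H\le4K$, and so $E\le C+1+16KC/(3\delta)\le M$.

Suppose $u_i(t)=1$ and $\psi_i(t)>E$. The correction in force has $X>H/\alpha$, and hence $h>\gamma^++\eta+2\delta$. Since the node fired, \eqref{eq:hatb} and~\eqref{eq:zsweep} show that some incoming edge had $z_e>\delta\ge2\nu\sigma$ at the sample time. Lemma~\ref{lem:relay}(a), with $\mu=\nu$ and $\rho=0$, therefore gives $\psi\le E$ on $[t_0,t_1)$. As $\psi\ge0$, every correction of blocks $1$ and $2$ in force on this interval has $X\le E$. By~\eqref{eq:alpha}, its threshold satisfies
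\begin{equation}\label{eq:hmax}
  h\le-K+(1+2\eps)H+\frac{9\delta}{8C}(C+1)\le\gamma^++\eta+4\delta.
\end{equation}

\emph{The buffers come down to the thresholds.}
On $[\tau_1+W,t_1)$ all corrections in force belong to blocks $1$ and $2$. By~\eqref{eq:hatb} and~\eqref{eq:hmax}, we have $u_i(t)=1$ there whenever an edge $e$ into $i$ has $\hat b_e>\gamma^++2\eta+5\delta$ throughout $[t-\sigma,t]$. Since $\hat b_e-z_e$ is constant, $e$ is guarded at the corresponding level. Apply Lemma~\ref{lem:relay}(c) with starting time $\tau_1+W$ and $G=M$. We have $\Theta\le3M/\nu\le P/2$, so $\tau_1+W+\Theta<\tau_2$. Thus, for $t\in[\tau_2,t_1]$,
\begin{equation}\label{eq:onesided}
  (a+B^\tp\chi(t))_e\le\hat b_e(t)+\nu K
  \le\gamma^++2\eta+5\delta+\nu\sigma+\nu K
  \le\gamma^++2\eta+6\delta.
\end{equation}
This proves the bound on $b^+$. The reading $y_e^+$ is taken within $W$ of $\tau_2$, so
\[
  |y_e^+-b_e^+|\le\eta+\delta+\nu(2W+K)\le\eta+2\delta.
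\]
Inequality~\eqref{eq:onesided} also gives $\chi_j-\chi_i\le7K$ on every edge $j\to i$. By strong connectivity, $\spread(\chi)\le7K^2-7K$ on $[\tau_2,t_1]$. Each $\chi_i$ moves by at most $2\nu W<1$ between $t_1$ and $\tau_3+W$, so $\spread(\chi(\tau_3+W))\le7K^2$.

\emph{The downward sweep.}
We have just bounded the spread at $\tau_3+W$, and no node is applying a fired correction on $[\tau_3+W-4K,\tau_3+W]$. Repeat the argument with $\chi$, $a$, $\hat b$ and $y$ negated, $\gamma^+$ replaced by $-\gamma^-$, and block numbers increased by three. The only other change is that a node which fires now runs at frequency $\wb-\xi_i-\nu$. This lies in $[3/4,9/8]$, so one firing still moves it by at most $1$, and~\eqref{eq:alpha} still holds. The remaining claims follow.
\end{proof}

We can now state the centering theorem.

\begin{thm}\label{thm:main}
Consider the model of Section~\ref{sec:model} on a strongly connected graph, with arbitrary offsets. Let $K$ satisfy~\eqref{eq:K}, let $\delta\in(0,1]$, and use the two-sided reframing controller. Then $\theta_i(t)-\wb t$ is bounded on $t\ge0$ for every $i$. There is a time $T=O\bigl(K^8\delta^{-4}\log(K/\delta)\bigr)$ such that, for all $t\ge T$, every node satisfies $|\omega_i(t)-\wb|\le\nu\le\delta$ and every edge satisfies
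\begin{equation}\label{eq:main}
  |\beta_e(t)-\boff_e|\le R+(g_e-1)w+(5g_e-4)\eta+10g_e\delta.
\end{equation}
In particular, $|\beta_e(t)-\boff_e|\le g_e(R+5\eta+10\delta)$.
\end{thm}
\begin{proof}
Let $t_0=\tau_6+W$. From $t_0-4K$ on, all corrections belong to the holding stage, so $\dot\phi_i=\nu u_i-\xi_i$ with $0\le\xi_i\le\eps$. This gives $|\omega_i-\wb|\le\nu$. Define
\[
  v^\circ=\tfrac12\bigl(\chi(\tau_2)+\chi(\tau_5)\bigr),\qquad
  b^\circ=a+B^\tp v^\circ=\tfrac12(b^++b^-).
\]
By Lemma~\ref{lem:sweep}, $\spread(\phi(t_0)-v^\circ)\le14K^2+1$. Hence we may shift $\psi=\phi-v^\circ$ by a common constant so that $|\psi_i|\le8K^2$ on $[t_0-4K,t_0]$. We apply Lemma~\ref{lem:relay} with $t_1=\infty$, $\mu=\nu$ and $\rho=\eps$; note that $\eps\le\nu/2$ by~\eqref{eq:params}.

Here $z_e=b_e-b_e^\circ$. By Lemma~\ref{lem:sweep}, the quantity $y_e-\frac12(y_e^++y_e^-)$ tested by the controller differs from $z_e$ by at most $2\eta+2\delta$. So firing implies $z_e>\delta\ge2\nu\sigma$ on some incoming edge, and every edge is guarded at level $Z=4\eta+5\delta$. A fastest node $r$ has $\xi_r=0$, so $\psi_r$ is nondecreasing. Since $Z+\eps\sigma\le7K$, parts (a) and (b) give
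\[
  -15K^2\le\psi_i(t)\le8K^2\qquad\text{for all }t\ge t_0.
\]
Thus $\phi$ is bounded. Now use part (c) with $G=C$, for which $\Theta\le P/2$. For $t\ge T=\tau_6+P$ and every edge $e$, it gives
\begin{equation}\label{eq:zupper}
  z_e(t)\le Z+\nu\sigma+\eps P\le4\eta+6\delta.
\end{equation}
Around a cycle of length $g_e$ through $e$, the sum of the $z_{e'}(t)$ is a sum of $g_e$ terms of the form $\psi_j(t-l_{e'})-\psi_j(t)$. Each is at least $-\nu K$. Applying~\eqref{eq:zupper} to the other edges of the cycle gives
\begin{equation}\label{eq:zlower}
  z_e(t)\ge-(g_e-1)(4\eta+6\delta)-g_e\nu K.
\end{equation}
As $g_e\ge2$, these two bounds imply $|z_e(t)|\le4(g_e-1)\eta+7g_e\delta$. Lemmas~\ref{lem:average} and~\ref{lem:sweep} give $|b_e^\circ|\le R+(g_e-1)w+g_e(\eta+3\delta)$. Adding these proves~\eqref{eq:main}, and the last claim follows from $w\le R$.

Finally, \eqref{eq:params} gives $P=O(K^6\delta^{-3})$, $L_0p=O(K^8\delta^{-4})$ and $J=O(\log(K/\delta))$, which bounds $T$.
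\end{proof}

With feasible offsets, zero latency and exact readings, we have $R=w=\eta=0$, and the error tends to zero with $\delta$. This is the counterpart of the limit $T_1\to\infty$ in~\cite{reframe}. If all cycle means agree, as on a directed ring, then $w=0$ and the leading term is $R$ itself. In the abstract frame model we take $\eta=1$ and allow one more frame for rounding. The integer occupancies then stay within
\[
  g_eR+5g_e-3+10g_e\delta
\]
of their offsets. On a bidirectional network this is $2R+7+20\delta$.

We next show that the factor $g_e$ cannot be reduced. Call a controller \emph{anonymous} if each node's correction is a deterministic function of its own history of readings, and nodes of equal in-degree use the same function. That function may use unlimited memory, and may be designed with knowledge of the whole network. The controller of Definition~\ref{def:controller} is anonymous.

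\begin{thm}\label{thm:lower}
For every integer $g\ge2$ and all $R_0,\eta\ge0$, there is a network with zero latencies, $R=R_0$ and $g_e=g$ for all $e$, together with constant measurement errors of magnitude at most $\eta$, on which every anonymous controller has
\[
  \|\beta(t)-\boff\|_\infty\ge gR+(g-1)\eta\qquad\text{for all }t\ge0.
\]
\end{thm}
\begin{proof}
Take two cycles $0\to1\to\dots\to(g-1)\to0$ and $0\to1'\to\dots\to(g-1)'\to0$, sharing only node $0$. All oscillators are identical and all nodes boot at time zero. On the first cycle, set $a_e=gR_0+(g-1)\eta$ on the edge into $0$, and $a_e=-\eta$ on the other edges. On the second cycle use the opposite values. The cycle means are $\pm R_0$, so $R\ge R_0$. We can choose $v$ separately along each cycle so that every edge carries the mean of its cycle. Hence $R=R_0$.

Let node $0$ read its buffers exactly. On every other edge $e=j\to i$, let the measurement error be $-a_e$, so that the reading is $\theta_j-\theta_i$. Nodes $1$ and $1'$ apply the same rule to the same incoming phase. By induction on the sample number, $\theta_1=\theta_{1'}$ at all times. Continuing along the cycles gives $\theta_{g-1}=\theta_{(g-1)'}$. The two relative occupancies at node $0$ therefore always differ by $2(gR+(g-1)\eta)$, and one of them has at least half this magnitude.
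\end{proof}

Thus, with exact readings and up to an arbitrarily small additive term, the best worst-case ratio for anonymous controllers on networks with $\max_eg_e\le g$ is exactly $g$. For worst-case measurement errors, the coefficient of $\eta$ in Theorem~\ref{thm:main} is within a factor of six of the best possible.

Finally, we compare with the earlier methods. Centering the edges of a spanning tree, as in frame rotation, does not give a bounded ratio even when $g=2$. On a bidirectional ring of $n\ge3$ nodes with zero latency, let $a_e=1$ clockwise and $a_e=-1$ counterclockwise. Then $R=1$, but centering a spanning tree leaves an error of $n$ on the omitted link.

For the original reframing controller the loss can be exponential. We use the setting of~\cite{reframe}, with continuous time, exact readings and zero latency. The controller has gain $k>0$ and is
\begin{equation}\label{eq:original}
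  c(t)=kDb(t)\quad\text{for }t\le T_1,\qquad
  c(t)=kDb(t)+kDb(T_1)\quad\text{for }t>T_1.
\end{equation}
Let $\Phi_1=\Phi_2=1$ and $\Phi_i=\Phi_{i-1}+\Phi_{i-2}$ be the Fibonacci numbers.

\begin{prop}\label{prop:fib}
For each $N\ge3$ there is a strongly connected graph with $2N$ nodes, in-degrees at most $2$ and all $g_e\le3$, which has an edge $e$ with the following properties under~\eqref{eq:original}.
\begin{enumerate}[(i)]
\item With identical oscillators, there are offsets with $R\le\|b(0)\|_\infty=1$ such that, for every $k>0$,
\[
  \lim_{T_1\to\infty}\lim_{t\to\infty}b_e(t)=\Phi_N.
\]
\item With feasible offsets $b(0)=0$, for any $\kappa>0$ there are uncontrolled frequencies within $\kappa$ of a common value such that, for every $k>0$ and $T_1>0$,
\[
  \lim_{t\to\infty}b_e(t)\ge\kappa(\Phi_N/k-2T_1).
\]
\end{enumerate}
\end{prop}
\begin{proof}
On nodes $1,\dots,N$ take the edge $1\to2$, the edges $i+1\to i$ for $1\le i<N$, and the edges $i-2\to i$ for $3\le i\le N$. Add a copy on $1',\dots,N'$, and the edges $N\to N'$ and $e=N'\to N$. The cycles $i\to i+2\to i+1\to i$, their copies, and the cycles of length two cover all edges.

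Define $x$ by $x_N=-\Phi_N/2$, $x_{i+1}-x_i=\Phi_i$ and $x_{i'}=-x_i$. Let $\mathbf{d}$ be the vector with entry $1$ at node $1$, entry $-1$ at node $1'$, and zeros elsewhere. The Fibonacci recurrence gives
\[
  DB^\tp x=\mathbf{d},\qquad(B^\tp x)_e=\Phi_N.
\]
The matrix $kDB^\tp$ generates an irreducible continuous-time Markov chain. So $\exp(kDB^\tp t)$ is stochastic and converges to a matrix with equal rows. Consequently, in either phase of~\eqref{eq:original}, the limiting occupancy is independent of the initial phases and is an affine function of the constant term in the controller.

(i) Let $a$ be $-1$ on $2\to1$, $+1$ on $2'\to1'$, and zero elsewhere. Then $D(a+B^\tp x)=0$, so $a+B^\tp x$ is the limiting occupancy of the first phase. Hence $kDb(T_1)\to0$ as $T_1\to\infty$, and the limit of the second phase tends to the same vector. Its entry on $e$ is $\Phi_N$.

(ii) Let $a=0$ and $\wu=\omega_0\one-\kappa\mathbf{d}$. Substitution shows that $\omega_0t\one+\kappa x/k-\theta(T_1)$ solves the equations of the second phase. So $b_e(t)\to\kappa\Phi_N/k-b_e(T_1)$. In the first phase $\omega(t)=\exp(kDB^\tp t)\wu$, so every frequency is within $\kappa$ of $\omega_0$. Hence $|b_e(T_1)|\le2\kappa T_1$.
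\end{proof}

On the networks of part (i), Theorem~\ref{thm:main} with exact readings gives an error of at most $3+30\delta$. On those of part (ii), with frequencies within the tolerance $\Delta$, it gives $30\delta$. Both bounds hold after a time polynomial in $N$ and $1/\delta$.

\section{Conclusions}

We have shown that buffer centering does not need feasible offsets. On a strongly connected network with constant oscillators and known parameter bounds, two-sided reframing comes within a factor $g$ of the best centering at the frequency of the fastest oscillator, up to terms for measurement error and accuracy. This factor is the best possible for anonymous controllers. The guarantee holds with latency, quantized readings, local sampling and staggered boot.

The boot time is a polynomial of high degree, since we chose the parameters to keep the proof short. The mean frequency is exactly $\wb$, but the instantaneous frequencies may keep switching within $\nu$ of it. Drifting oscillators and quantized frequency corrections are not covered, and extending the theorem to them remains open.

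\end{document}
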